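# Blind Over-the-Air Aggregation at Unknown SNR: The Leading-Order Loss of Codes of Unbounded Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study over-the-air aggregation of gradients by $K\ge2$ edge devices that receive no feedback and know only a range $[\rho_1,\rho_2]$ for the signal-to-noise ratio (SNR). Each gradient entry is allotted an integer number $\beta\ge2$ of real channel dimensions. Blind federated learning with q-QAM uses $\beta=2$. At a known SNR $\rho$, the best mean squared error is roughly $\rho^{-\beta}$. For independent uniform gradients on the Gaussian multiple access channel, we prove that every code, whatever its length, exceeds this benchmark somewhere in the range by the factor
$$\exp\sqrt{\beta(\beta-1)\,\ln K\,\ln(\rho_2/\rho_1)},$$
up to powers of $K$ and $\ln\rho_2$. A layered lattice code with shared dithers attains this factor, to the same accuracy, when the gradient is long enough. The same leading term holds under Rayleigh fading with an unknown number of antennas, provided that the server decodes from the output of the sum-channel beamformer.

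## I. Introduction

In federated edge learning, an edge server (ES) repeatedly needs the sum of the gradients held by many devices. Over-the-air computation (OAC) obtains this sum from simultaneous transmissions. Blind OAC does so without channel knowledge at the devices, and relies on an antenna array at the ES to average out the fading.

Razavikia, da Silva and Fischione [1] gave a digital blind scheme, ChannelCompFed. It quantizes each gradient entry to $q$ levels and places the two base-$\sqrt q$ digits on the two axes of one QAM symbol. Their bound on the mean squared error (MSE) has a fading term of order $1/N_r$, for $N_r$ antennas, and a quantization term of order $1/q^2$.

Two real dimensions per entry should allow an MSE near $1/N_r^2$. To approach it with QAM, however, $q$ must be matched to the noise level after beamforming, and a blind device need not know that level. We determine how well any code can do without this knowledge. Gradients have millions of entries, so we allow coding across entries with no limit on the block length.

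### A. Literature Review

The sum-channel beamformer used in [1] follows Amiri et al. [2]. The recent survey [3] still reports an MSE of order $1/N_r$ for it. For continuous encoders and one channel use, Razavikia [4] finds sharp high-SNR limits in which the MSE is proportional to the noise power. When the SNR is known, the lattice codes of Nazer and Gastpar [5] use extra bandwidth to make the MSE of a sum decay as a higher power of the SNR. Superposed lattice layers appear in [6].

Unknown SNR has been studied extensively for one transmitter. Ziv [7] showed that smooth modulations cannot attain the optimal decay under bandwidth expansion. Reznic, Feder and Zamir [8] showed that a long code that is optimal at one SNR must lose at higher ones. Taherzadeh and Khandani [9] distribute groups of digits over the channel dimensions, separated by guard digits, and lose a factor $\exp O(\sqrt{\ln\rho})$. Maddah-Ali and Mohajer [10] reduce the loss to a power of $\ln\rho$.

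It follows from [10] that a cut-set reduction to one transmitter can prove at most a polylogarithmic loss for sums. We know of no published converse for sums that goes beyond this.

### B. Our Contribution

- **A converse for every block length.** For $K\ge2$ independent uniform gradients on the Gaussian channel, the loss over $[1,\rho_2]$ grows faster than every power of $\ln\rho_2$. The bound is explicit, does not depend on the block length, and allows device-dependent randomized encoders.
- **A matching code.** A long lattice code with shared dithers attains the leading term, including its constant, for every $K\ge2$ and every integer $\beta\ge2$. Its guarantee holds for all gradients with entries in $[-1,1]$.
- **Number of antennas.** The same leading term holds for the fading receiver of [1]. Fix $K$ and the bandwidth of [1]. One long code achieves MSE $N_r^{-2}\exp\big((1+o(1))\sqrt{2\ln K\ln\rho_2}\big)$ for all $N_r\le\rho_2$, as $\rho_2\to\infty$. No code for that receiver improves the constant under the root.

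The code combines the digit allocation of [9] with lattice layers as in [5], [6]. The converse uses the I-MMSE relation [11] and the argument by which Verdú and Guo [12] proved the entropy power inequality. Following the entropy of a sum across scales is an idea familiar from Hochman [13]. The new step is to observe the codeword and the gradient jointly, at two separate resolutions, so that the gain in the entropy power inequality accumulates across scales.

### C. Organization of the Paper

Section II gives the model, and Section III the code. Section IV states the limits, and Section V concludes. The proofs are in the Appendix.

### D. Notations

Logarithms are natural, $\mathsf h$ is differential entropy, and $\mathcal B$ is the Euclidean unit ball. The law $\mathcal{CN}(0,\sigma^2)$ has total variance $\sigma^2$. The letter $C$ denotes constants that depend only on $\beta$ and, under fading, on $\eta:=\sigma_z^2/\sigma_h^2>0$.

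## II. System Model

### A. Learning Model

In one round, device $k$ holds $\boldsymbol g_k\in[-1,1]^N$, and the ES estimates $\boldsymbol g=\sum_{k=1}^K\boldsymbol g_k$. Following the MSE analysis of [1], we take the $\boldsymbol g_k$ to be independent and uniform unless stated otherwise.

### B. Communication Model

There are $\beta N/2$ complex subchannels, where $\beta\ge2$ is an integer and $\beta N$ is even. We identify $\mathbb C^{\beta N/2}$ with $\mathbb R^{\beta N}$. Device $k$ sends
$$\boldsymbol x_k=\mathscr E_k(\boldsymbol g_k,\omega),\qquad \mathbb E\|\boldsymbol x_k\|^2\le\beta N .$$
The encoders are arbitrary measurable maps. The seed $\omega$ is known to all parties and is independent of the gradients and the channel. Write $\boldsymbol x=\sum_k\boldsymbol x_k$. We treat both multiple access channels (MACs) of [1].

*Noisy MAC.* The ES observes $\boldsymbol r=\boldsymbol x+\rho^{-1/2}\boldsymbol z$, where $\boldsymbol z$ is standard normal.

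*Fading MAC.* Here $\rho=N_r$ is an integer. On subchannel $i$, the ES keeps the beamformer output
$$r^i=\frac{1}{N_r\sigma_h^2}\Big(\sum_k\boldsymbol h_k^i\Big)^{\mathsf H}\Big(\sum_k\boldsymbol h_k^ix_k^i+\boldsymbol z^i\Big).$$
For each $i$, the vectors $\boldsymbol h_1^i,\dots,\boldsymbol h_K^i$ are independent $\mathcal{CN}(\boldsymbol 0,\sigma_h^2\boldsymbol I_{N_r})$. Their dependence across subchannels is arbitrary. The collection $\mathbf H$ of all channel vectors is independent of the inputs. The $\boldsymbol z^i$ are i.i.d. $\mathcal{CN}(\boldsymbol 0,\sigma_z^2\boldsymbol I_{N_r})$ and independent of everything else. The converse lets the decoder know $\mathbf H$, although our code does not use it.

The decoder knows $\rho$. The encoders know only that $\rho\in[\rho_1,\rho_2]$, where $1\le\rho_1\le\rho_2$ and $\rho_2\ge8$. Under fading, both endpoints are integers. The MSE and the *loss* of a code are
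$$D(\rho)=\frac1N\,\mathbb E\|\hat{\boldsymbol g}-\boldsymbol g\|^2,\qquad \Xi=\sup_{\rho_1\le\rho\le\rho_2}\ln\big(\rho^\beta D(\rho)\big).$$
Let $\Xi^*$ be the infimum of $\Xi$ over all $N$ and all codes. Throughout,
$$\kappa=\tfrac12\ln K,\qquad L_1=\tfrac12\ln\rho_1,\qquad L_2=\tfrac12\ln\rho_2,\qquad L=L_2-L_1,$$
$$\Phi=\sqrt{\beta(\beta-1)\ln K\,\ln(\rho_2/\rho_1)}=2\sqrt{\beta(\beta-1)\kappa L}.$$

**Lemma 1.** *Let $\boldsymbol n=\boldsymbol r-\boldsymbol x$.*

*(a) There is $A=CK$ such that, on either channel and for any fixed inputs with $\|\boldsymbol x_k\|^2\le\beta N$,*
$$\mathbb P\big(\|\boldsymbol n\|>AL_2\sqrt{N/\rho}\big)\le\rho_2^{-\beta}.$$

*(b) On the fading MAC, every code satisfies*
$$\mathbb E\|\boldsymbol n\|^2\le\frac{\beta N(K^2+K\eta/2)}{N_r},\qquad \mathsf h(\boldsymbol n\mid\boldsymbol x_1,\dots,\boldsymbol x_K,\mathbf H)\ge\frac{\beta N}{2}\ln\frac{\pi K\eta}{N_r}.$$

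*Proof.* See Appendix A.

## III. Layered Lattice Code: Encoding and Decoding

The code replaces the two digits of [1] by many lattice-valued layers. These are assigned in turn to $\beta$ *lanes*, each of $N$ real dimensions.

### A. Lattice and Levels

We use the lattices of Erez, Litsyn and Zamir [14], which are simultaneously good for packing, covering and Gaussian noise. Scale such a lattice $\Lambda\subset\mathbb R^N$ to covering radius $\sqrt N$, and let $\mathcal V$ be its Voronoi cell. As $N\to\infty$:

- $\mathcal V$ has the volume of a ball of radius $(1-o(1))\sqrt N$;
- the packing radius is at least $(\frac12-o(1))\sqrt N$;
- for fixed $0<\alpha<1$ and standard normal $\boldsymbol z$, the probability $\mathbb P(\alpha\boldsymbol z\notin\mathcal V)$ decays exponentially in $N$.

Set
$$\delta=1/L_2,\qquad \kappa'=\kappa+\ln(1+2\delta),\qquad e^{\tau}=10L_2(5K+4AL_2),$$
$$B=\beta(\beta-1)/2,\qquad J=\big\lceil\sqrt{2BL/\kappa'}\,\big\rceil+1 .$$
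The layers are indexed by $j=1-\beta,\dots,J$. On the channel, layer $j$ has amplitude $e^{-b_j}$ and lattice scale $e^{-u_j}$. For $j\le0$, put $b_j=0$ and $u_j=\max(L_1-\tau-1,\tau)$. For $j\ge1$, put
$$u_j=u_{j-1}+\frac{\kappa'(J-j)}{B}+\kappa'+\tau,\qquad b_j=u_{j-\beta}+\kappa'. \tag{1}$$
Then $u_j-b_j\ge\tau$ for all $j$. The guard $\kappa'$ leaves room for a sum of $K$ independent vectors. Finally, define the quantizer scales and the gains by
$$t_{-\beta}=1,\qquad t_j=t_{j-1}e^{b_j-u_j},\qquad c_j=e^{-u_j}/t_j=e^{-b_j}/t_{j-1}.$$

### B. Encoder and Decoder

The seed consists of independent dithers $\boldsymbol d_{k,j}$, uniform on $t_j\mathcal V$. Starting from $\boldsymbol p_{k,-\beta}=\boldsymbol g_k$, device $k$ computes
$$\boldsymbol p_{k,j}=(\boldsymbol p_{k,j-1}+\boldsymbol d_{k,j})\bmod t_j\Lambda,\qquad \boldsymbol m_{k,j}=\boldsymbol p_{k,j-1}-\boldsymbol p_{k,j}.$$
Thus $\boldsymbol m_{k,j}+\boldsymbol d_{k,j}\in t_j\Lambda$. Each lane carries $\frac14\sum_jc_j\boldsymbol m_{k,j}$, summed over one residue class of $j$ modulo $\beta$. We write $\boldsymbol p_j,\boldsymbol m_j,\boldsymbol d_j$ for the sums over $k$.

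Let $u=\frac12\ln\rho$. If $u\le u_0+\tau$, the ES outputs $\boldsymbol 0$. Otherwise, let $j\ge1$ be the first index with $u\le u_j+\tau$. It exists because $u_J-u_0\ge L+1$. The ES multiplies $\boldsymbol r$ by $4$ and proceeds as follows.

1. For $i<j$ in increasing order, it adds $c_i\boldsymbol d_i$ to what remains of the lane of layer $i$ and rounds to $e^{-u_i}\Lambda$. This gives an estimate $\hat{\boldsymbol m}_i$ of $\boldsymbol m_i$. It then subtracts $c_i\hat{\boldsymbol m}_i$ from the lane.
2. It divides what remains of the lane of layer $j$ by $c_j$, adds $\sum_{i<j}\hat{\boldsymbol m}_i$, and clips the result to $[-K,K]^N$.

**Proposition 1.** *On either channel, if $N$ is large enough, this code meets the power constraint and satisfies*
$$\ln\big(\rho^\beta D(\rho)\big)\le\Phi+C(\ln K+\ln\ln\rho_2)$$
*for every $\rho$ in the range. The bound holds for every fixed choice of gradients in $[-1,1]^N$.*

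*Proof.* See Appendix B.

The schedule (1) balances two costs. Each completed layer costs one guard. A partly received layer is of no use until the layers before it are complete. The layers shorten as the guards accumulate, which keeps the total cost constant.

## IV. Theoretical Analysis

### A. MSE Analysis

The converse is stated through the information about the sum that a noisy copy of $\boldsymbol x$ leaves unresolved. With fresh independent standard normal vectors $\boldsymbol z,\boldsymbol z'$, define
$$U(u,v)=\frac1N\,I\big(\boldsymbol g;\ \boldsymbol g+e^{-v}\boldsymbol z'\ \big|\ \boldsymbol x+e^{-u}\boldsymbol z,\ \omega\big).$$

**Proposition 2.** *Take any $N$ and any encoders. If $U(u,\beta u-\mu)\le R$ for all $u\in[L_1,L_2]$, then*
$$\mu\ \ge\ \frac\Phi2-15\beta\ln K-R-\min\big\{25R\sqrt L,\ 15\sqrt{R\Phi}\big\}.$$

*Proof.* See Appendix C.

The intuition is as follows. The pair $(\boldsymbol x_k,\boldsymbol g_k)$ of a good code looks $N$-dimensional when the gradient is resolved much more finely than the codeword. It looks $\beta N$-dimensional in the opposite case. Each rise in dimension makes the sum over devices carry more information than one summand does. This excess is not returned when the dimension falls, and it uses up channel capacity.

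**Theorem 1.** *On the noisy MAC, for all $K\ge2$ and all integers $\beta\ge2$,*
$$\Phi-\tfrac12\ln\ln\rho_2-30\beta\ln K-26\ \le\ \Xi^*\ \le\ \Phi+C(\ln K+\ln\ln\rho_2).$$

*Proof.* See Appendix F.

For $\rho_1=\rho_2$, the theorem confirms the benchmark $\rho^{-\beta}$, up to powers of $K$ and $\ln\rho$. For $\rho_1=1$, it gives $\Xi^*=(1+o(1))\Phi$ whenever $\ln K=o(\ln\rho_2)$. Two devices therefore already behave differently from the single transmitter of [10], and unlimited block length does not remove the difference.

### B. Number of Antennas

Under fading, the effective noise depends on the inputs and can itself carry information. Proposition 2 tolerates this, because $R$ need not be small.

**Theorem 2.** *On the fading MAC, with decoding from the beamformer outputs, for all $K\ge2$ and all integers $\beta\ge2$,*
$$\Phi-C\big(\sqrt{\Phi\ln K}+\ln K\big)\ \le\ \Xi^*\ \le\ \Phi+C(\ln K+\ln\ln\rho_2).$$

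*Proof.* See Appendix G.

Take $\beta=2$ as in [1], fix $K$, and let $\rho_1=1$ and $\rho_2\to\infty$. One long code achieves
$$D(N_r)\le N_r^{-2}\exp\Big((1+o(1))\sqrt{2\ln K\,\ln\rho_2}\Big)\quad\text{for all }N_r\le\rho_2 .$$
Every code satisfies the reverse inequality at some $N_r\le\rho_2$. In particular, a small MSE $D$ can be reached with $D^{-1/2-o(1)}$ antennas, compared with the order $1/D$ stated in [1].

**Remark 1.** The error terms dominate unless $\rho_2/\rho_1$ is a large power of $K$. The theorems identify an asymptotic limit, and they are not design rules for arrays of moderate size.

### C. Convergence Analysis

Proposition 1 holds for all bounded gradients, so it applies along a training trajectory. Suppose that the objective $\mathcal L\ge\mathcal L^*$ is $S$-smooth, that $\nabla\mathcal L=\boldsymbol g/K$, and that the local gradients stay in $[-1,1]^N$. Let the ES take the step $-\hat{\boldsymbol g}/(KS)$, with a fresh seed and channel in each round. By smoothness, one step changes $\mathcal L$ by at most $(\|\hat{\boldsymbol g}/K-\nabla\mathcal L\|^2-\|\nabla\mathcal L\|^2)/(2S)$. Summing over $T$ rounds gives
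$$\frac1T\sum_{m=1}^T\mathbb E\|\nabla\mathcal L(\boldsymbol w(m))\|^2\le\frac{2S(\mathcal L(\boldsymbol w(1))-\mathcal L^*)}{T}+N(K\ln\rho_2)^{C}e^{\Phi}\rho^{-\beta}.$$
Our lower bounds concern a single aggregation. We make no converse claim about training.

## V. Conclusion

For codes of unrestricted length, we found the leading-order cost of aggregating over the air at an unknown SNR. In the logarithm of the MSE, it is $\sqrt{\beta(\beta-1)\ln K\ln(\rho_2/\rho_1)}$. This holds both on the noisy MAC and after the blind beamformer of [1]. Non-integer $\beta$, and receivers that process all antenna outputs, are not covered.

## Appendix

### A. Proof of Lemma 1

Consider the fading MAC. Fix the inputs and one subchannel, and drop its index. Let $\boldsymbol h=\sum_k\boldsymbol h_k$. The array receives $(x/K)\boldsymbol h$ plus the vector $\sum_k(x_k-x/K)\boldsymbol h_k+\boldsymbol z$. This vector is jointly circular Gaussian with $\boldsymbol h$ and uncorrelated with it, so the two are independent. Hence
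$$n=(\Gamma-1)x+\sqrt{\Gamma\nu/N_r}\,\zeta,\qquad \nu=K\sum_k|x_k|^2-|x|^2+K\eta .$$
Here $\Gamma=\|\boldsymbol h\|^2/(KN_r\sigma_h^2)$ is the mean of $N_r$ independent unit exponentials, and $\zeta\sim\mathcal{CN}(0,1)$ is independent of $\Gamma$.

(a) For $p\ge2$, Bernstein's inequality gives $\|\Gamma-1\|_{L^p}\le Cp/\sqrt{N_r}$. Also $\|\sqrt\Gamma\zeta\|_{L^p}\le Cp$. Thus $\|n\|_{L^p}^2\le Cp^2(|x|^2+\nu)/N_r$. Minkowski's inequality in $L^{p/2}$, applied to the sum over subchannels, gives
$$(\mathbb E\|\boldsymbol n\|^p)^{1/p}\le CKp\sqrt{N/\rho}.$$
The same bound holds for the Gaussian noise of the noisy MAC. Markov's inequality with $p=2\beta L_2$ proves (a).

(b) We have $\mathbb E|n|^2=(|x|^2+\nu)/N_r$. Summing over subchannels and averaging over the inputs gives the first claim. Given the inputs and $\mathbf H$, only the thermal noise is random. It is independent across subchannels, with variance $\Gamma K\eta/(2N_r)$ per real dimension. By concavity, $\mathbb E\ln\Gamma$ is at least the mean logarithm of a unit exponential, which exceeds $-1$. This gives the second claim. ∎

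### B. Proof of Proposition 1

*Power.* We have $\|\boldsymbol p_{k,j}\|\le t_j\sqrt N$, so $c_j\|\boldsymbol m_{k,j}\|\le2e^{-b_j}\sqrt N$. Along a lane, $b_j$ starts at $0$ and grows by at least $\tau\ge\ln2$ per layer. Each transmitted lane therefore has norm at most $\sqrt N$.

*A likely event.* Fix the gradients. For $j>-\beta$, the dithers make $\boldsymbol p_{1,j},\dots,\boldsymbol p_{K,j}$ independent and uniform on $t_j\mathcal V$. We compare them with Gaussians as in [15]. The uniform density on $\mathcal V$ is $(2\pi e)^{-N/2}e^{o(N)}$, and the standard normal density is at least $(2\pi e)^{-N/2}$ on $\mathcal V$. Therefore
$$\mathbb P\big(\boldsymbol p_j\notin(1+\delta)\sqrt K\,t_j\mathcal V\big)\le e^{o(N)}\,\mathbb P\big(\boldsymbol z/(1+\delta)\notin\mathcal V\big)\to0 .$$
Since $J$ does not depend on $N$, Lemma 1(a) shows that for large $N$, with probability at least $1-2\rho_2^{-\beta}$,
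$$\boldsymbol p_j\in(1+\delta)\sqrt K\,t_j\mathcal V\quad(0\le j<J),\qquad \|\boldsymbol n\|\le AL_2e^{-u}\sqrt N. \tag{2}$$
Because of clipping, the failure of (2) contributes at most $8K^2$ to $\rho^\beta D(\rho)$. Assume (2), and take $N$ large enough that $\frac13\sqrt N\mathcal B\subset\mathcal V$.

*Rounding.* Once the earlier layers are removed, the lane of layer $i$ contains
$$c_i\boldsymbol m_i+c_{i+\beta}\boldsymbol p_{i+\beta-1}+\boldsymbol\xi_i+4\boldsymbol n',\qquad \boldsymbol\xi_i=-c_{i+\beta}\boldsymbol p_{i+\beta}+\sum_{l\ge2}c_{i+l\beta}\boldsymbol m_{i+l\beta}.$$
Here $\boldsymbol n'$ is the noise on this lane, and terms from layers beyond $J$ are absent. By (1) and (2),
$$c_{i+\beta}\boldsymbol p_{i+\beta-1}\in\frac{1+\delta}{1+2\delta}\,e^{-u_i}\mathcal V .$$
We have $u_{i+\beta}\ge u_i+\tau$ and $b_{i+l\beta}\ge u_i+(l-1)\tau$. Hence $\|\boldsymbol\xi_i\|\le5Ke^{-\tau-u_i}\sqrt N$.

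For $i<j$ we also have $u>u_i+\tau$. The choice of $\tau$ then gives $\|\boldsymbol\xi_i+4\boldsymbol n'\|\le\frac{\delta}{10}e^{-u_i}\sqrt N$. This vector is interior to $\frac{\delta}{1+2\delta}e^{-u_i}\mathcal V$. By convexity, the total disturbance is interior to $e^{-u_i}\mathcal V$, so $\hat{\boldsymbol m}_i=\boldsymbol m_i$.

*The error.* If $u\le u_0+\tau$, then $u\ge L_1$ forces $u_0=\tau$. In this case $\rho^\beta D(\rho)\le K^2e^{4\beta\tau}$.

Otherwise, use $\boldsymbol g=\sum_{i\le j}\boldsymbol m_i+\boldsymbol p_j$. The interference on layer $j$ lies in $e^{-u_j}\mathcal V$, and $1/c_j=t_je^{u_j}$. Thus
$$\frac{\|\hat{\boldsymbol g}-\boldsymbol g\|}{\sqrt N}\le t_j\big(K+1+4AL_2e^{u_j-u}\big)\le2K\,t_j\,e^{u_j+\tau-u}.$$
Telescoping gives $\ln(1/t_j)=\sum_{i=0}^{\beta-1}u_{j-i}-j\kappa'$. Since $u\le u_j+\tau$,
$$\rho^{\beta/2}\,\frac{\|\hat{\boldsymbol g}-\boldsymbol g\|}{\sqrt N}\le2K\exp\Big(\beta\tau+j\kappa'+\sum_{i=1}^{\beta-1}(u_j-u_{j-i})\Big).$$
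By (1), $u_j-u_{j-i}\le i\,[\kappa'(J-j+\beta)/B+\kappa'+\tau]$. The exponent is therefore at most
$$\beta\tau+\kappa'(J+\beta)+B(\kappa'+\tau).$$
Finally, $\kappa'L\le\kappa L+2$ gives $\kappa'J\le\Phi/2+C\ln K$, and $\tau\le C(\ln K+\ln\ln\rho_2)$. Squaring completes the proof. ∎

### C. Proof of Proposition 2

For a random pair $(\boldsymbol a,\boldsymbol b)\in\mathbb R^{\beta N}\times\mathbb R^N$, put
$$\mathcal I_{\boldsymbol a,\boldsymbol b}(u,v)=\frac1N\,I\big(\boldsymbol a,\boldsymbol b;\ \boldsymbol a+e^{-u}\boldsymbol z,\ \boldsymbol b+e^{-v}\boldsymbol z'\mid\omega\big).$$
Define
$$F=\mathcal I_{\boldsymbol x,\boldsymbol g},\qquad f=\frac1K\sum_k\mathcal I_{\boldsymbol x_k,\boldsymbol g_k},\qquad \psi=F-f,$$
$$\Delta(u,v)=f(u+\kappa,v+\kappa)-f(u,v).$$
Also set $\theta=\kappa(\beta-1)/\beta$ and $\lambda=\Phi/2$. Then $\theta\le\kappa\le2\theta$ and $\lambda=\beta\sqrt{\theta L}$. We need two lemmas.

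**Lemma 2.**

*(a) $0\le\partial_uf\le\beta$, the function $f$ is nondecreasing in $v$, and $f(u,v)\ge v-1$.*

*(b) $\psi$ is nonnegative and nondecreasing in each argument.*

*(c) $\psi-\Delta$ is nondecreasing in $u$.*

*Proof.* See Appendix D.

**Lemma 3.** *Let $L\ge9\theta$. Let $y:[L_1,L_2]\to[0,Y]$ be nonincreasing, and let $\varepsilon\ge0$ be integrable on $[L_1,L_2-\kappa]$. Suppose that*
$$\beta\theta M\le y(u)+\sum_{i=1}^M\Big[y(u-i\kappa)-y(u-i\kappa/\beta)+\varepsilon(u-i\kappa/\beta)\Big] \tag{3}$$
*for all integers $M\ge1$ and all $u\in[L_1+M\kappa,L_2-\kappa]$. Then*
$$Y\ge\lambda-13\beta\kappa-\frac{10\beta}{\lambda}\int\varepsilon .$$

*Proof.* See Appendix E.

*Step 1: the capacity constraint.* Put
$$\ell(u)=\beta u-\mu,\qquad Y=\mu+R+\beta\ln(2K)+1 .$$
Since $\mathbb E\|\boldsymbol x\|^2\le K^2\beta N$, the chain rule gives, for $u\in[L_1,L_2]$,
$$F(u,\ell(u))\le\frac\beta2\ln(1+K^2e^{2u})+U(u,\ell(u))\le\ell(u)+Y-1 .$$
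Define $\phi(u)=f(u,\ell(u))-\ell(u)+1$ and $y(u)=Y-\psi(u,\ell(u))$. By Lemma 2, $y$ is nonincreasing and
$$0\le\phi(u)\le y(u)\le Y. \tag{4}$$
We will also use the numerical bound
$$\beta\ln(2K)+1+23\beta\kappa\le15\beta\ln K. \tag{5}$$
If $L<9\theta$, then $\lambda<3\beta\kappa$, and the proposition follows from $Y\ge0$ and (5). Assume from now on that $L\ge9\theta$.

*Step 2: inequality (3).* Define
$$\varepsilon(t)=\beta\kappa-f(t+\kappa,\ell(t))+f(t,\ell(t)).$$
Lemma 2(a) gives $\varepsilon\ge0$ and $\Delta(t,\ell(t))\ge\beta\kappa-\varepsilon(t)$. For $s\le t$, Lemma 2(c) and then Lemma 2(b) give
$$\begin{aligned}\Delta(s,\ell(t))&\ge\Delta(t,\ell(t))-\psi(t,\ell(t))+\psi(s,\ell(t))\\&\ge\beta\kappa-\varepsilon(t)-[y(s)-y(t)].\end{aligned} \tag{6}$$
On the other hand, telescoping, the bound $f(u,v)\ge v-1$ and (4) give
$$\sum_{i=1}^M\Delta(u-i\kappa,\ell(u)-i\kappa)=f(u,\ell(u))-f(u-M\kappa,\ell(u)-M\kappa)\le y(u)+M\kappa .$$
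Note that $\ell(u)-i\kappa=\ell(u-i\kappa/\beta)$. Apply (6) to each summand, with $s=u-i\kappa$ and $t=u-i\kappa/\beta$. As $(\beta-1)\kappa=\beta\theta$, this proves (3).

*Step 3: the error term.* By the definition of $\phi$,
$$\varepsilon(t)=\phi(t)-\phi(t+\kappa)+\big[f(t+\kappa,\ell(t+\kappa))-f(t+\kappa,\ell(t))\big].$$
By (4), the first difference integrates to at most $\kappa Y$. By Lemma 2(b), increments of $f$ in $v$ are at most those of $F$, which equal those of $U$. Hence $\int\varepsilon\le\kappa Y+E(\mu)$, where
$$E(\mu)=\int_{L_1}^{L_2}\big[U(u,\beta u-\mu)-U(u,\beta u-\mu-\beta\kappa)\big]\,du\ \ge 0.$$
If $Y\le\lambda$, Lemma 3 gives $Y\ge\lambda-23\beta\kappa-10\beta E(\mu)/\lambda$. If $Y>\lambda$, the same inequality is trivial. With (5), we obtain
$$\mu\ge\lambda-15\beta\ln K-R-10\beta E(\mu)/\lambda. \tag{7}$$

*Step 4: two bounds on $E$.* First, $E(\mu)\le RL$ and $\theta\ge\frac14\ln2$. The last term of (7) is therefore at most $10R\sqrt{L/\theta}\le25R\sqrt L$. This gives the first bound, and it settles the case $R=0$.

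Second, $U$ is nonnegative and nondecreasing in $v$. So the hypothesis, and hence (7), holds for every $\mu'\ge\mu$. Moreover, telescoping gives
$$\int_\mu^\infty E(\mu')\,d\mu'\le\beta\kappa RL .$$
Let $T=\sqrt{R\lambda}$. Some $\mu'\in[\mu,\mu+T]$ has $E(\mu')\le\beta\kappa RL/T$. Apply (7) at $\mu'$ and use $\beta^2\kappa L\le2\lambda^2$. This yields
$$\mu\ge\lambda-15\beta\ln K-R-21\sqrt{R\lambda}.$$
Since $21\sqrt{R\lambda}\le15\sqrt{R\Phi}$, the proof is complete. ∎

### D. Proof of Lemma 2

The I-MMSE relation [11] states that, for a real random vector $\boldsymbol a$ with finite second moment,
$$\frac{d}{d\gamma}I(\boldsymbol a;\sqrt\gamma\,\boldsymbol a+\boldsymbol z)=\frac12\,\mathrm{mmse}(\boldsymbol a\mid\sqrt\gamma\,\boldsymbol a+\boldsymbol z).$$
Apply it conditionally on $(\boldsymbol b+e^{-v}\boldsymbol z',\omega)$. By the chain rule,
$$\partial_u\mathcal I_{\boldsymbol a,\boldsymbol b}=\frac{e^{2u}}N\,\mathrm{mmse}\big(\boldsymbol a\mid\boldsymbol a+e^{-u}\boldsymbol z,\ \boldsymbol b+e^{-v}\boldsymbol z',\ \omega\big). \tag{8}$$

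(a) The MMSE in (8) lies between $0$ and $\beta Ne^{-2u}$. Monotonicity in $v$ follows from data processing. For the last claim,
$$\mathcal I_{\boldsymbol x_k,\boldsymbol g_k}(u,v)\ge\frac{\mathsf h(\boldsymbol g_k)-\mathsf h(e^{-v}\boldsymbol z')}{N}=v+\ln2-\tfrac12\ln(2\pi e)\ge v-1 .$$

(b) Given $\omega$, the pairs $(\boldsymbol x_k,\boldsymbol g_k)$ are independent. The chain rule therefore gives
$$F-\mathcal I_{\boldsymbol x_k,\boldsymbol g_k}=\frac1N\,I\big((\boldsymbol x_l,\boldsymbol g_l)_{l\ne k};\ \boldsymbol x+e^{-u}\boldsymbol z,\ \boldsymbol g+e^{-v}\boldsymbol z'\mid\omega\big).$$
This is nonnegative, and it is nondecreasing in $u$ and $v$ by data processing. Average over $k$.

(c) We use the argument of [12]. Observe the pair of each device separately, with independent noises of standard deviations $e^{-u-\kappa}$ and $e^{-v-\kappa}$. Since $Ke^{-2\kappa}=1$, the sum of these $K$ observations is an observation of $(\boldsymbol x,\boldsymbol g)$ at resolution $(u,v)$.

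Let $\mathrm{mmse}_k$ be the MMSE of $\boldsymbol x_k$ from its own observation and $\omega$. By conditional independence, the MMSE of $\boldsymbol x$ from all $K$ observations and $\omega$ is $\sum_k\mathrm{mmse}_k$. The MMSE from their sum and $\omega$ is at least as large. By (8),
$$\partial_uF(u,v)\ge\frac{e^{2u}}N\sum_k\mathrm{mmse}_k=\partial_uf(u+\kappa,v+\kappa).$$
Since $(\psi-\Delta)(u,v)=F(u,v)-f(u+\kappa,v+\kappa)$, the claim follows. ∎

### E. Proof of Lemma 3

Let $Q=\lfloor2\sqrt{L/\theta}\rfloor-5\ge1$. Starting at $L_2-\kappa$ and moving left, place adjacent intervals $I_1,\dots,I_Q$, where $I_M$ has length $M\theta/2$. Because $\kappa\le2\theta$,
$$\theta Q(Q+1)/4+(Q+1)\kappa\le\theta(Q+5)^2/4\le L .$$
So their union $I$ lies in $[L_1+Q\kappa,L_2-\kappa]$.

Write $M(u)=M$ for $u\in I_M$. Apply (3) with $M=M(u)$, divide by $M(u)$, and integrate over $I$. The left side becomes $\beta\theta^2Q(Q+1)/4$. We now bound the right side.

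*Nearby indices.* For $t\le L_2-\kappa$, let $m$ be the index of the interval containing $t$. Take $m=Q$ if $t$ lies to the left of $I$. We claim that
$$u\in I,\quad 1\le i\le M(u),\quad t\le u\le t+i\kappa\quad\Longrightarrow\quad\max(i,m-9)\le M(u)\le m. \tag{9}$$
Only $M(u)\ge m-9$ needs proof. Suppose that $d$ indices lie strictly between $M(u)$ and $m$. Their intervals have total length at least $dm\theta/4$. They lie in $[t,u]$, whose length is at most $m\kappa\le2m\theta$. Thus $d\le8$, which proves (9).

*The terms in $y$.* These terms are linear in $y$, and $y=\int_0^Y\mathbb 1\{y>c\}\,dc$. Each superlevel set is an initial interval, and its endpoint affects only a null set of $u$. It therefore suffices to bound the contribution of a step function $\mathbb 1\{u<t\}$ and multiply by $Y$.

If $t>L_2-\kappa$, the contribution is $Q\theta/2$. Otherwise, the term $y(u)$ contributes at most $(Q-m+1)\theta/2$. The $i$-th difference is the indicator of $t+i\kappa/\beta\le u<t+i\kappa$, an interval of length $i\theta$. Wherever this difference contributes, (9) gives $i\le m$ and
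$$\frac{i}{M(u)}\le\frac{i+9}{M(u)+9}\le\frac{i+9}{m}.$$
The total contribution of the step function is therefore at most
$$\frac{(Q-m+1)\theta}{2}+\theta\sum_{i=1}^m\frac{i+9}{m}=\frac{\theta(Q+20)}2 .$$

*The terms in $\varepsilon$.* Substitute $t=u-i\kappa/\beta$. By (9), the total weight on $\varepsilon(t)$ is at most $m/\max(1,m-9)\le10$.

Combining these bounds,
$$\frac{\beta\theta^2Q(Q+1)}4\le\frac{Y\theta(Q+20)}2+10\int\varepsilon .$$
We have $Q(Q+1)/(Q+20)\ge Q-19\ge2\sqrt{L/\theta}-25$ and $Q+20\ge2\sqrt{L/\theta}$. Hence
$$Y\ge\beta\sqrt{\theta L}-\frac{25}2\beta\theta-\frac{10}{\sqrt{\theta L}}\int\varepsilon .$$
The lemma follows from $\lambda=\beta\sqrt{\theta L}$ and $\theta\le\kappa$. ∎

### F. Proof of Theorem 1

The upper bound is Proposition 1. For the lower bound, take any code with loss $\Xi<\infty$. Subtract the decoder's estimate from $\boldsymbol g+e^{-v}\boldsymbol z'$, and bound the entropy of the difference by that of a Gaussian. This gives
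$$U(u,v)\le\tfrac12\ln\big(1+e^{2v}D(e^{2u})\big)\le\tfrac12e^{2v-2\beta u+\Xi}.$$
So Proposition 2 applies with $\mu=\Xi/2+\frac14\ln L_2$ and $R=1/(2\sqrt{L_2})$. Since $R+25R\sqrt L\le13$,
$$\Xi\ge\Phi-\tfrac12\ln L_2-30\beta\ln K-26 .$$
The claim follows because $L_2\le\ln\rho_2$. ∎

### G. Proof of Theorem 2

The upper bound is again Proposition 1. Take any code with loss $\Xi<\infty$, and fix $u\in[L_1,L_2]$. Let $\boldsymbol r$ be the beamformer output with $N_r=\lfloor e^{2u}\rfloor$ antennas. Then $N_r\in[\rho_1,\rho_2]$ and $e^{2u}/2\le N_r\le e^{2u}$.

Put $v=\beta u-\Xi/2$. With fresh noises, let $\boldsymbol a=\boldsymbol x+e^{-u}\boldsymbol z$ and $\boldsymbol b=\boldsymbol g+e^{-v}\boldsymbol z'$. Since $\mathbf H$ is independent of $(\boldsymbol a,\boldsymbol b,\omega)$, the chain rule gives
$$NU(u,v)\le I(\boldsymbol r;\boldsymbol b\mid\boldsymbol a,\mathbf H,\omega)+I(\boldsymbol g;\boldsymbol b\mid\boldsymbol a,\boldsymbol r,\mathbf H,\omega).$$
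As in Appendix F, the second term is at most
$$\frac N2\ln\big(1+e^{2v}D(N_r)\big)\le\frac N2\ln(1+2^\beta).$$
By Lemma 1(b), the first term is at most
$$\mathsf h(\boldsymbol r-\boldsymbol a)-\mathsf h(\boldsymbol n\mid\boldsymbol x_1,\dots,\boldsymbol x_K,\mathbf H)\le\frac{\beta N}2\ln\frac{e(2K^2+K\eta+2)}{K\eta}.$$
Thus $U(u,\beta u-\Xi/2)\le C\ln K$ throughout $[L_1,L_2]$. Proposition 2, with $\mu=\Xi/2$ and the second term of the minimum, gives the lower bound. ∎
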